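# Minimax Ultimate Bounds for Adaptive State Observation over Vector-Valued Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers plants with a known linear part, a matched uncertainty in a vector-valued native space, and unmatched disturbances and measurement errors with known bounds. An observer driven only by the input and the measured output is constructed. Along every bounded trajectory, its ultimate error is at most the value $E^\star$ of a kernel-independent extremal problem. No positive realness, persistence of excitation, or bound on the native norm is required. If the kernel is universal, and either the disturbance bound is positive or the state matrix has no imaginary eigenvalue, then no deterministic causal observer has a smaller worst-case ultimate error. Closed forms for $E^\star$ are given for two classes of plants of relative degree one, one of which allows unstable zeros. The optimal observer is infinite-dimensional in general. For stable plants of relative degree one without imaginary zeros or unmatched disturbances, a finite-dimensional adaptive law attains $2E^\star$ up to a known bound on the approximation error.

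## I. Introduction

This paper determines how accurately the state of a plant can be estimated when its matched uncertainty is an unknown element of a reproducing kernel Hilbert space (RKHS, or native space) and its output is noisy. Accuracy is measured by the worst-case ultimate error, and the optimum is taken over all deterministic causal observers.

Native space embedding was developed for adaptive estimation with measured states in [2], [3]. Niu, Wang, Moon, L'Afflitto, Kurdila, and Stilwell [1] extended it to state observation. Their Theorem 1 asserts an ultimate bound $E_0$ for strictly positive real plants. Their dead-zone is switched by the state error, which is not measured, and the optimality of $E_0$ is not addressed.

We replace that result by an exact one. Theorem 1 gives an observer with ultimate bound $E^\star$ along bounded trajectories, for any linear part and with unmatched disturbances. Theorem 2 shows that $E^\star$ cannot be improved if the kernel is universal, provided that the disturbance bound is positive or the state matrix has no imaginary eigenvalue. This covers the plants of [1] with universal kernels, and Theorem 3 evaluates $E^\star$ for them. It also follows that $E_0$ is unattainable in general.

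Among related results, the adaptive observers of [4] remove the restriction on the relative degree, the estimator of [5] dispenses with persistent excitation, and the observer of [6] uses finite excitation. These works provide upper bounds for parametric models. Minimax estimation with a quadratic cost over finitely many linear models is treated in [7], and exact accuracy limits for causal differentiators are given in [8].

The closest work in method is that of Tse, Dahleh, and Tsitsiklis [9]. They determine, within a factor of two, the optimal asymptotic error in identifying a fixed linear system from a separable class. Here the target keeps moving, and the constant is exact. The ordered list of hypotheses and the diagonal argument used below descend from Gold [10]. Testing a hypothesis against its surviving predecessors resembles the construction in [11], and the use of smallest enclosing balls is classical in optimal recovery [12]. To our knowledge, the extremal problem defining $E^\star$ and the matching bounds are new.

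The paper is organized as follows. Section II collects notation, and Section III states the problem. Section IV solves it with an infinite-dimensional observer. Section V presents finite-dimensional observers, Section VI gives two examples, and Section VII concludes.

## II. Notation on Vector-Valued Native Spaces

In this section, we recall the facts used later. Vector norms are Euclidean, matrix norms are induced, and $\|\cdot\|_\infty$ is the supremum norm.

Let $\mathfrak K:\mathbb R^p\times\mathbb R^p\to\mathbb R$ be a continuous positive-semidefinite kernel with $\mathfrak K(y,y)\le \bar k^2$ for all $y$. Let $\mathcal H$ be its native space, and let $\boldsymbol{\mathcal H}\triangleq\mathcal H^m$. This space is separable, its elements are continuous, and $\|f\|_\infty\le\bar k\|f\|_{\boldsymbol{\mathcal H}}$.

The kernel is *universal* if every compactly supported continuous function is a uniform limit on $\mathbb R^p$ of elements of $\mathcal H$. A translation-invariant kernel that vanishes at infinity is universal if its spectral measure has full support [13]. The Gaussian and Sobolev–Matérn kernels are examples. Approximating a sum of disjoint bump functions gives the following property of universal kernels.

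**(I)** Given finitely many distinct points $a_l$, vectors $b_l$ with $\|b_l\|\le F'$, and $\mu>0$, there is $f\in\boldsymbol{\mathcal H}$ with $\|f\|_\infty\le F'+\mu$ and $\|f(a_l)-b_l\|<\mu$ for all $l$.

Given $N$ centers with invertible Grammian matrix, let $\Pi_N$ be the orthogonal projection onto the span $\boldsymbol{\mathcal H}_N$ of the corresponding kernel sections. The *power function* $\mathcal P_N(y)$ is the norm of the map $f\mapsto f(y)-(\Pi_Nf)(y)$. The columns of $\phi(\cdot)\in\mathbb R^{m\times mN}$ form an orthonormal basis of $\boldsymbol{\mathcal H}_N$, so $\|\phi(y)\|\le\bar k$.

The *radius* $\operatorname{rad}Y$ of a nonempty bounded set $Y\subset\mathbb R^q$ is that of the unique smallest closed ball containing it. Helly's theorem states that a family of compact convex subsets of $\mathbb R^q$ has a common point if every $q+1$ of them do. Hence, $\operatorname{rad}Y\le r$ if every $q+1$ points of $Y$ have radius at most $r$.

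A square matrix $X$ is *hyperbolic* if it has no eigenvalue on the imaginary axis. Let $P_X$ be its stable spectral projection. Its *Green function* is $G_X(t)\triangleq e^{Xt}P_X$ for $t\ge0$ and $G_X(t)\triangleq-e^{Xt}(I-P_X)$ for $t<0$, and it decays exponentially. For bounded $h$, the convolution $G_X*h$ is the only bounded solution of $\dot\eta=X\eta+h$ on $\mathbb R$. The bounded solutions on $[0,\infty)$ satisfy

$$\eta(t)=G_X(t)\eta(0)+\int_0^\infty G_X(t-\tau)h(\tau)\,d\tau. \tag{1}$$

## III. Problem Statement

Consider the plant

$$\dot x=Ax+B\big(u+f(y)\big)+\xi,\qquad y=Cx+\delta,\qquad t\ge0, \tag{2}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$ are arbitrary known matrices. The *control input* $u$ is bounded and measurable. The *unmatched disturbance* $\xi$ is measurable with $\|\xi\|_\infty\le\bar\xi$, and the *measurement error* $\delta$ is continuous with $\|\delta\|_\infty\le\bar\delta$. The unknown function belongs to

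$$\mathcal F\triangleq\{f\in\boldsymbol{\mathcal H}:\|f\|_\infty\le F\}.$$

The constants $\bar\delta>0$, $\bar\xi\ge0$, and $F\in(0,\infty]$ are known. If $F=\infty$, then $\mathcal F$ is the whole native space.

A *run* is a choice of $f,u,\xi,\delta$ together with a bounded, locally absolutely continuous solution $x$ of (2). Boundedness is automatic if $A$ is Hurwitz.

The quantity to be estimated is $Hx$, where $H\in\mathbb R^{q\times n}$. An *observer* is any deterministic rule that assigns a vector $\hat z(t)\in\mathbb R^q$ to the restriction of $(u,y)$ to $[0,t]$. We seek the *minimax ultimate error*

$$\mathcal E\triangleq\inf_{\text{observers}}\ \sup_{\text{runs}}\ \limsup_{t\to\infty}\|Hx(t)-\hat z(t)\|. \tag{3}$$

The setting of [1] has $F=\infty$, $\bar\xi=0$, $H=I_n$, and $(A,B,C)$ minimal and strictly positive real.

## IV. An Infinite-Dimensional Minimax Solution

In this section, we define $E^\star$, construct an observer that attains it, prove its optimality, and evaluate it.

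### A. Ambiguity Chains

A *record* is a pair $(u,y)$ with $u$ bounded and measurable and $y$ continuous. Let $x$ be locally absolutely continuous, and let $w$ be bounded and measurable. The pair $(x,w)$ *$s$-fits* the record on an interval if, on that interval,

$$\|\dot x-Ax-B(u+w)\|\le s\ \text{ a.e.},\qquad \|w\|\le F,\qquad\|y-Cx\|\le\bar\delta.$$

The product rule gives the following tapering property.

**(T)** Let $\chi:\mathbb R\to[0,1]$ be Lipschitz and compactly supported, and let $(x,w)$ $s$-fit $(u,y)$ on its support. Then $(\chi x,\chi w)$ fits $(\chi u,\chi y)$ on $\mathbb R$ with tolerance $s+\|\dot\chi\|_\infty\|x\|_\infty$.

**Definition 1.** An *$s$-chain* consists of records $(u_i,y_i)$, $0\le i\le q$, and pairs $(x_{ij},w_{ij})$, $0\le j\le i\le q$, all compactly supported in $\mathbb R$, such that

- $(x_{ij},w_{ij})$ $s$-fits $(u_i,y_i)$ on $\mathbb R$;
- on $(-\infty,0]$, it holds that $u_i=u_0$, $y_i=y_0$, and $w_{ij}=w_{jj}$.

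Its *radius* is $\operatorname{rad}\{Hx_{00}(0),\dots,Hx_{qq}(0)\}$.

A chain describes $q+1$ hypotheses $j$ on the matched input, one common past, and $q+1$ possible futures, or *branches*, $i$. Branch $i$ is compatible with the hypotheses $0,\dots,i$. Let $\rho(s)\in[0,\infty]$ be the supremum of the radii of all $s$-chains. This function is nondecreasing, and we define

$$E^\star\triangleq\inf_{s>\bar\xi}\rho(s). \tag{4}$$

The constraints in Definition 1 are convex and do not involve the kernel.

### B. The Adaptive Observer

Choose a countable subset of $\mathcal F$ that is dense in the supremum norm. List it as $f_1,f_2,\dots$ so that each element occurs infinitely often. Fix $s>\bar\xi$ with $\rho(s)<\infty$, and let $s'\triangleq(s+\bar\xi)/2$.

The index $j$ is *unfalsified at time $t$* if there is $x_j$ with $\|x_j\|_\infty\le j$ such that $(x_j,f_j(y))$ $s'$-fits $(u,y)$ on $[0,t]$. Once falsified, an index remains so.

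For $t>0$ and an unfalsified index $i$, a *continuation for $i$* consists of a record $(\tilde u,\tilde y)$ and, for each unfalsified $j\le i$, a pair $(\tilde x_j,\tilde w_j)$ that $s$-fits it on $\mathbb R$. All these signals must be compactly supported. Moreover, $\tilde u$, $\tilde y$, and $\tilde w_j$ must vanish for negative times and satisfy

$$(\tilde u,\tilde y,\tilde w_j)(\tau)=\frac{\tau}{t}\big(u(\tau),y(\tau),f_j(y(\tau))\big),\qquad 0\le\tau\le t. \tag{5}$$

Let $Y(t)$ be the set of all vectors $H\tilde x_i(t)$, over all unfalsified $i$ and all continuations for $i$. The *adaptive observer* $\hat z_s(t)$ is the center of the smallest ball containing $Y(t)$. We set $\hat z_s(t)=0$ if $t=0$ or $Y(t)$ is empty. Only data from $[0,t]$ enter this definition.

**Theorem 1.** *Consider the plant (2) under the assumptions of Section III.*

*(i) Let $s>\bar\xi$ and $\rho(s)<\infty$. Given a run, let $i$ be any index such that $i\ge\|x\|_\infty$ and $\|B\|\,\|f-f_i\|_\infty\le(s-\bar\xi)/2$. Then*

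$$\|Hx(t)-\hat z_s(t)\|\le\rho(s)$$

*outside at most $i$ intervals, each of length at most $2i/(s-\bar\xi)$. In particular, this bound holds for all sufficiently large $t$.*

*(ii) If $E^\star<\infty$, then there is an observer such that $\limsup_{t\to\infty}\|Hx(t)-\hat z(t)\|\le E^\star$ along every run.*

*Proof.* (i) Take $q+1$ points of $Y(t)$, arising from continuations for indices $i_0\le\dots\le i_q$. For $b\le a$, let $(u_a,y_a)$ be the record of the $a$th continuation, and let $(x_{ab},w_{ab})$ be its pair with index $i_b$. After shifting $t$ to the origin, (5) shows that these signals form an $s$-chain. The points $Hx_{aa}(0)$ are the chosen ones. By Helly's theorem, $\operatorname{rad}Y(t)\le\rho(s)$. Thus, $\hat z_s$ is well defined, and it suffices to show that $Hx(t)\in Y(t)$ outside the stated intervals.

An index $i$ as in the statement exists by the choice of the list. It is never falsified, because $(x,f_i(y))$ $s'$-fits $(u,y)$. Let $D\triangleq2i/(s-\bar\xi)$. Exclude $[0,D)$. For each $j<i$, also exclude the times $t$ such that $j$ is unfalsified at $t$ and falsified at $t+D$. These form an interval of length at most $D$.

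At any remaining time $t$, each unfalsified $j\le i$ has a pair $(x_j,f_j(y))$ that $s'$-fits $(u,y)$ on $[0,t+D]$, with $\|x_j\|_\infty\le i$. We take $x_i=x$. Let $\chi$ increase linearly from $0$ to $1$ on $[0,t]$, decrease linearly to $0$ on $[t,t+D]$, and vanish elsewhere. Since $\|\dot\chi\|_\infty\le1/D$ and $s'+i/D=s$, property (T) yields a continuation for $i$ with $\tilde x_i(t)=x(t)$. Hence, $Hx(t)\in Y(t)$.

(ii) For $l\ge1$, let $r_l\triangleq\sqrt{(E^\star)^2+4^{-l}}$ and $\Delta_l\triangleq r_l^2-r_{l+1}^2$, and choose $s_l>\bar\xi$ with $\rho(s_l)\le r_l$. At each time, define $\hat z^1\triangleq\hat z_{s_1}$ and

$$\hat z^{l+1}\triangleq(1-\lambda_l)\hat z^l+\lambda_l\hat z_{s_{l+1}},\qquad\lambda_l\triangleq\min\{1,\Delta_l/d_l^2\},$$

where $d_l\triangleq\|\hat z_{s_{l+1}}-\hat z^l\|$, and $\lambda_l=1$ if $d_l=0$. Then $\|\hat z^{l+1}-\hat z^l\|=\lambda_ld_l\le\sqrt{\Delta_l}\le2^{-l}$. Thus, $\hat z\triangleq\lim_l\hat z^l$ is an observer, and $\|\hat z-\hat z^l\|\le2^{1-l}$.

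If $\|\hat z^l-Hx\|\le r_l$ and $\|\hat z_{s_{l+1}}-Hx\|\le r_{l+1}$, then

$$\begin{aligned}\|\hat z^{l+1}-Hx\|^2&=(1-\lambda_l)\|\hat z^l-Hx\|^2+\lambda_l\|\hat z_{s_{l+1}}-Hx\|^2-\lambda_l(1-\lambda_l)d_l^2\\&\le r_{l+1}^2+(1-\lambda_l)(\Delta_l-\lambda_ld_l^2)=r_{l+1}^2 .\end{aligned}$$

By (i) and induction, for each $l$ we have $\|\hat z^l(t)-Hx(t)\|\le r_l$ for all large $t$. The ultimate error of $\hat z$ is therefore at most $r_l+2^{1-l}$. Letting $l\to\infty$ completes the proof. ∎

Theorem 1 does not require $f$ to be identified. It uses the fact that each hypothesis is falsified at most once. Eventually, the surviving predecessors of a good hypothesis survive forever, and the observer can exploit this without knowing the future data.

### C. Optimality

The next result shows that no observer improves on Theorem 1.

**Theorem 2.** *Consider the plant (2) with a universal kernel. Assume that $\bar\xi>0$ or that $A$ is hyperbolic. For every observer and every $r<E^\star$, there is a run with $\limsup_{t\to\infty}\|Hx(t)-\hat z(t)\|\ge r$. Consequently,*

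$$\mathcal E=E^\star,$$

*and the infimum in (3) is attained.*

*Proof.* We play a chain repeatedly, always choosing a branch on which the observer errs. We then show that a single $f$ explains the whole record.

*Step 1: discretization.* We may assume $r>0$. Choose $\lambda\in(0,1)$ and $r'$ with $r<r'<\lambda E^\star$. Let $\epsilon>0$ be small, as specified in Step 5. Take a $(\bar\xi+\epsilon)$-chain of radius greater than $r'/\lambda$, and multiply all its signals by $\lambda$. The resulting radius exceeds $r'$, and

$$\|\dot x_{ij}-Ax_{ij}-B(u_i+w_{ij})\|\le\lambda\bar\xi+\epsilon,\qquad\|y_i-Cx_{ij}\|\le\lambda\bar\delta,\qquad\|w_{ij}\|\le F'$$

for some finite $F'<F$. Let $[-T,T]$, with $T\ge1$, contain all supports.

Divide $[-T,T]$ into $2K$ equal slots. Take $K$ so large that each $y_i$ varies by at most $\epsilon/4$ on each slot, and each $w_{ij}$ is within $\epsilon/4$ in $L^1$ of the step function of its slot averages.

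A *cell* $c$ is either a slot in $[-T,0]$, which is common to all branches, or a slot in $[0,T]$ together with a branch. For a cell of branch $i$, let $\bar y(c)$ be the value of $y_i$ at the left endpoint. For $j\le i$, let $\bar w_j(c)$ be the average of $w_{ij}$ over the slot. By Definition 1, these values are unambiguous on common cells. Set the remaining $\bar w_j(c)$ to zero.

Finally, choose $0<\mu\le\min\{\epsilon/(8T),F-F'\}$ and $0<\tau<T/K$ with $2K\tau(2F'+\mu)\le\epsilon/2$.

*Step 2: one episode.* Divide $[0,\infty)$ into *episodes* $k=1,2,\dots$ of length $2T$, each identified with $[-T,T]$. Before episode $k$, we will have distinct points $a_k(c)$ and functions $f^0_k,\dots,f^q_k\in\mathcal F$, bounded by $F'+\mu$, such that

$$\|a_k(c)-\bar y(c)\|<\epsilon/4,\qquad\|f^j_k(a_k(c))-\bar w_j(c)\|<\mu\qquad\text{for all }c,j. \tag{6}$$

For $k=1$, they exist by (I).

When cell $c$ is played, $y$ moves linearly from its current value to $a_k(c)$ in time $\tau$ and stays there for the rest of the slot. We start from $y(0)=0$.

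Play the common cells with input $u_0$. This determines the observer's estimate $\hat z$ at the midpoint of the episode. Since the radius exceeds $r'$, there is a branch $i_k$ with

$$\|Hx_{i_ki_k}(0)-\hat z\|>r'. \tag{7}$$

Complete the episode by playing the cells of that branch with input $u_{i_k}$.

The output $y$ is continuous. On a slot $c$, both endpoints of its linear motion lie within $\epsilon/2$ of $\bar y(c)$. This also holds on the first slot of an episode, since every $y_i$ vanishes at $\pm T$. Hence, $\|y-y_{i_k}\|\le\epsilon$ throughout episode $k$.

*Step 3: update.* For $j\le i_k$, keep $f^j_{k+1}\triangleq f^j_k$. For these $j$, the strict inequalities (6) persist under small changes of the points. We can thus choose points $a_{k+1}(c)$ that satisfy them and that differ from each other and from all earlier points.

For $j>i_k$, use (I) to choose a new function $f^j_{k+1}$, bounded by $F'+\mu$, that satisfies (6) at stage $k+1$ and also

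$$\|f^j_{k+1}(a_l(c))-\bar w_0(c)\|<\mu\qquad\text{for all }l\le k\text{ and all }c. \tag{8}$$

The recursion defines a bounded record $(u,y)$ on $[0,\infty)$.

*Step 4: selection of $f$.* Let $j^*\triangleq\liminf_k i_k$, and let $k_0$ be the least index such that $i_k\ge j^*$ for all $k\ge k_0$. Then $f\triangleq f^{j^*}_{k_0}$ is never replaced. If $k_0>1$, it was newly chosen after episode $k_0-1$, so (8) applies to it.

Set $j_k\triangleq0$ for $k<k_0$ and $j_k\triangleq j^*$ for $k\ge k_0$. Then $j_k\le i_k$, and (6) and (8) give

$$\|f(a_k(c))-\bar w_{j_k}(c)\|<\mu\qquad\text{for all }k,c.$$

Concatenate the pairs $(x_{i_kj_k},w_{i_kj_k})$ to obtain $(x^\circ,w)$. The function $x^\circ$ is bounded and locally absolutely continuous, since each piece vanishes at its endpoints. With $g\triangleq w-f(y)$, it satisfies

$$\dot x^\circ=Ax^\circ+B(u+f(y))+\xi^\circ+Bg,\qquad\|\xi^\circ\|\le\lambda\bar\xi+\epsilon,\qquad\|y-Cx^\circ\|\le\lambda\bar\delta+\epsilon.$$

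On each episode, the $L^1$ norm of $g$ is at most $\epsilon/4+2T\mu+2K\tau(2F'+\mu)\le\epsilon$. Thus, it is at most $2\epsilon$ on every interval of unit length. Moreover, $i_k=j_k$ for infinitely many $k$. By (7), $\|Hx^\circ-\hat z\|>r'$ at the midpoints of those episodes.

*Step 5: correction to an exact run.* Below, the constants in $O(\epsilon)$ depend only on $A,B,C,H$.

If $\bar\xi>0$, let $\dot b=-b+Bg$ with $b(0)=0$. Then $\|b\|_\infty=O(\epsilon)$, and $x\triangleq x^\circ-b$ solves (2) with $\xi=\xi^\circ+(A+I)b$. Thus, $\|\xi\|\le\lambda\bar\xi+O(\epsilon)$.

If $\bar\xi=0$, then $A$ is hyperbolic, and we let

$$b(t)\triangleq\int_0^\infty G_A(t-t')\big(\xi^\circ(t')+Bg(t')\big)\,dt'.$$

Again $\|b\|_\infty=O(\epsilon)$, and $x\triangleq x^\circ-b$ solves (2) with $\xi=0$.

In both cases, the record is unchanged, and $\delta\triangleq y-Cx$ is continuous with $\|\delta\|\le\lambda\bar\delta+O(\epsilon)$. The constants do not depend on the chain. Hence, $\epsilon$ can be fixed in Step 1 so that we obtain a run whose ultimate error is at least $r'-O(\epsilon)\ge r$. Together with Theorem 1, this proves the result. ∎

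The input, the noise, and the native norm of $f$ in this proof are chosen adversarially, as (3) allows. For a prescribed input or a known bound on $\|f\|_{\boldsymbol{\mathcal H}}$, Theorem 1 still applies, but a smaller error may be possible.

### D. Evaluation of the Ultimate Bound

Let $\rho_1(s)$ be the supremum of $\operatorname{rad}\{Hx_0(0),\dots,Hx_q(0)\}$ over compactly supported pairs $(x_j,w_j)$ that $s$-fit a single compactly supported record on $\mathbb R$. This radius measures the uncertainty that remains when the entire future of the record is known.

**Lemma 1.** *(a) If a bounded pair $(z,w)$ $\bar\xi$-fits the zero record on $\mathbb R$, then $E^\star\ge\|Hz(0)\|$.*

*(b) If $A$ is Hurwitz and $\bar\xi=0$, then $E^\star=\inf_{s>0}\rho_1(s)$.*

*Proof.* (a) Given $s>\bar\xi$, apply (T) with a slowly varying $\chi$ such that $\chi(0)=1$. The zero records and the pairs $(x_{ij},w_{ij})=(-1)^j(\chi z,\chi w)$ form an $s$-chain of radius $\|Hz(0)\|$.

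(b) Taking all branches equal shows that $\rho_1\le\rho$. Conversely, in any $s$-chain, $h\triangleq x_{jj}-x_{qj}$ is compactly supported and satisfies $\|\dot h-Ah\|\le2s$ on $(-\infty,0]$. All the pairs $(x_{qj},w_{qj})$ fit the same record. Hence, $\rho(s)\le\rho_1(s)+2s\int_0^\infty\|He^{At}\|\,dt$, and we let $s\downarrow0$. ∎

By part (b), on a stable plant without unmatched disturbances, the causal observer of Theorem 1 attains the radius of the noncausal linear problem.

Suppose now that $p=m$ and $CB$ is invertible. Let $M\triangleq B(CB)^{-1}$, let the columns of $U$ be a basis of $\ker C$, and define $S$ by $MC+US=I_n$. Then $SM=0$, $SU=I$, and $\ker S=\operatorname{range}B$. Let $Q\triangleq SAU$ and $R\triangleq SAM$. The eigenvalues of $Q$ are the invariant zeros of $(A,B,C)$. Whenever $\dot x=Ax+B(u+w)+\xi$, the variable $\eta\triangleq Sx$ satisfies

$$\dot\eta=Q\eta+RCx+S\xi,\qquad x=MCx+U\eta. \tag{9}$$

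For hyperbolic $Q$, define

$$\kappa(a,b)\triangleq\max_{\|v\|=1}\left[a\|v^{\rm T}M\|+\int_{\mathbb R}\Big(a\|v^{\rm T}UG_Q(t)R\|+b\|v^{\rm T}UG_Q(t)S\|\Big)dt\right].$$

The integral is absent if $n=m$.

**Theorem 3.** *Consider the plant (2) with $F=\infty$, $H=I_n$, $p=m$, and $CB$ invertible.*

*(i) If $Q$ is Hurwitz, then $E^\star=\kappa(\bar\delta,\bar\xi)$.*

*(ii) If $A$ is Hurwitz, $\bar\xi=0$, and $Q$ is hyperbolic, then $E^\star=\kappa(\bar\delta,0)$.*

*(iii) If $Q$ is not hyperbolic, then $E^\star=\infty$.*

*Proof.* Let $\zeta$ be continuously differentiable and compactly supported with $\|\zeta\|_\infty\le\bar\delta$, and let $\|\xi\|_\infty\le\bar\xi$. Let $\eta$ be a bounded solution of $\dot\eta=Q\eta+R\zeta+S\xi$ on $\mathbb R$, and set $z\triangleq M\zeta+U\eta$. Then $Cz=\zeta$ and $S(\dot z-Az-\xi)=0$. Thus, $\dot z-Az-\xi=Bw$ for a bounded $w$, and Lemma 1(a) gives $E^\star\ge\|z(0)\|$.

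If $Q$ is not hyperbolic, take $\zeta=0$, $\xi=0$, and arbitrarily large bounded solutions $\eta$. This proves (iii). Otherwise,

$$z(0)=M\zeta(0)+U\int_{\mathbb R}G_Q(-t)\big(R\zeta(t)+S\xi(t)\big)\,dt.$$

For a unit vector $v$, the supremum of $v^{\rm T}z(0)$ is the bracket in $\kappa(\bar\delta,\bar\xi)$. Indeed, $\xi$ can be chosen pointwise, the pointwise maximizer for $\zeta$ can be approximated almost everywhere, and $\zeta(0)$ can be adjusted on an arbitrarily short interval. Hence, $E^\star\ge\kappa(\bar\delta,\bar\xi)$.

Conversely, if a compactly supported pair $(x,w)$ $s$-fits $(u,y)$, then (9) gives

$$\Big\|x(0)-My(0)-U\int_{\mathbb R}G_Q(-t)Ry(t)\,dt\Big\|\le\kappa(\bar\delta,s).$$

Thus, $\rho_1(s)\le\kappa(\bar\delta,s)$, and (ii) follows from Lemma 1(b). If $Q$ is Hurwitz, the integral involves only $t\le0$, where all records of a chain agree. Then $\rho(s)\le\kappa(\bar\delta,s)$, and (i) follows. ∎

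The plants of [1] fall under case (i). There, $B$ has full column rank, and the Lur'e equations give $P>0$ with $PB=C^{\rm T}$ and $(A-LC)^{\rm T}P+P(A-LC)<0$. Thus, $CB=B^{\rm T}PB$ is invertible and $U^{\rm T}PM=0$. Multiplying the inequality by $U^{\rm T}$ and $U$ gives $Q^{\rm T}(U^{\rm T}PU)+(U^{\rm T}PU)Q<0$, so $Q$ is Hurwitz. Since $A$ is also Hurwitz, $\mathcal E=\kappa(\bar\delta,0)$ for every universal kernel.

This value also corrects the bound of [1]. Consider $\dot x=-x+u+f(y)$ and $y=x+\delta$, with the Gaussian kernel. For an observer gain $L\ge0$, the radius in [1, Th. 1] is $E_0=\bar\delta L/(2+2L)$, whereas $\mathcal E=\bar\delta$. No observer driven by $(u,y)$ can therefore guarantee $E_0$. For $L=0$, the dead-zone of [1] is empty and that observer is itself driven by $(u,y)$, so the assertion fails. The Lyapunov argument in [1] omits the noise that enters through the adaptive law.

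## V. Implementable Adaptive Laws

The observer of Theorem 1 ranges over infinitely many hypotheses and is not a finite algorithm. In this section, we give finite-dimensional observers in the setting of Theorem 3, and we write $e\triangleq x-\hat x$.

### A. Minimum-Phase Plants

If $Q$ is Hurwitz, consider the classical unknown-input observer [14]

$$\dot{\hat\eta}=Q\hat\eta+Ry,\qquad\hat x=My+U\hat\eta.$$

By (9), $e=-M\delta+U\tilde\eta$, where $\dot{\tilde\eta}=Q\tilde\eta-R\delta+S\xi$. Hence, $\|e(t)\|\le\kappa(\bar\delta,\bar\xi)$ up to an exponentially decaying term. Under the hypotheses of Theorem 2, this observer is therefore minimax optimal. In particular, for the plants of [1] with a universal kernel, adaptation cannot reduce the worst-case ultimate error.

### B. A Dead-Zone Law Allowing Unstable Zeros

If $Q$ has unstable eigenvalues, no unknown-input observer exists [14]. We then combine a filtered regressor [15], [4] with a dead-zone [16] on the measured residual. Both devices are classical. The contribution here is the comparison with $E^\star$.

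Let $A$ be Hurwitz, and let $\nu$ be a known bound on $\mathcal P_N(y(t))\|f\|_{\boldsymbol{\mathcal H}}$, $t\ge0$. Define

$$\beta\triangleq\nu\int_0^\infty\|e^{At}B\|\,dt,\qquad d\triangleq\bar\delta+\|C\|\beta.$$

Let $\sigma_d(v)\triangleq v\max\{0,1-d/\|v\|\}$ with $\sigma_d(0)\triangleq0$. This map is globally Lipschitz. For $\gamma>0$, consider the *finite-dimensional adaptive observer*

$$\begin{aligned}\dot\psi&=A\psi+Bu,&\psi(0)&=0,\\ \dot\Phi&=A\Phi+B\,[\,0\ \ \phi(y)\,],&\Phi(0)&=[\,I_n\ \ 0\,],\\ \dot{\hat\theta}&=\gamma\,\Phi^{\rm T}C^{\rm T}\sigma_d(y-C\hat x),&\hat\theta(0)&=0,\end{aligned}\tag{10}$$

with $\hat x\triangleq\psi+\Phi\hat\theta$ and $\hat\theta\in\mathbb R^{n+mN}$.

**Theorem 4.** *Consider the plant (2) under the assumptions of Theorem 3(ii), the bound $\nu$, and the observer (10). Let*

$$E_N\triangleq2E^\star+\big(2\kappa(1,0)\|C\|+1\big)\beta.$$

*Then (10) has a unique global solution, $\hat\theta$ is bounded, $\limsup_{t\to\infty}\|e(t)\|\le E_N$, and*

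$$\int_0^\infty\max\{0,\|e(t)\|-E_N\}^2\,dt\le c_0\big(\|x(0)\|^2+\|f\|_{\boldsymbol{\mathcal H}}^2\big),$$

*where $c_0$ depends only on $A,B,C,\bar k$, and $\gamma$.*

*Proof.* Since $A$ is Hurwitz and $\|\phi\|\le\bar k$, the matrix $\Phi$ is bounded independently of $N$. The equation for $\hat\theta$ is thus globally Lipschitz and has a unique global solution.

Write $\Pi_Nf=\phi(\cdot)\alpha$ and $\theta\triangleq(x(0),\alpha)$, so that $\|\theta\|^2\le\|x(0)\|^2+\|f\|_{\boldsymbol{\mathcal H}}^2$. Variation of constants gives $x=\psi+\Phi\theta+b$ with $\|b\|\le\beta$. Let

$$\tilde\theta\triangleq\theta-\hat\theta,\qquad z\triangleq\Phi\tilde\theta,\qquad v\triangleq y-C\hat x,\qquad\sigma\triangleq\sigma_d(v).$$

Then $e=z+b$ and $\|v-Cz\|\le d$. Therefore,

$$\frac{d}{dt}\frac{\|\tilde\theta\|^2}{2}=-\gamma\,\sigma^{\rm T}Cz\le-\gamma\|\sigma\|(\|v\|-d)=-\gamma\|\sigma\|^2.$$

It follows that $\|\tilde\theta\|\le\|\theta\|$ and $\int_0^\infty\|\sigma\|^2dt\le\|\theta\|^2/(2\gamma)$. In particular, $z$, $\sigma$, and $\dot z$ are bounded.

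Since $\|Cz\|\le2d+\|\sigma\|$, we can write $Cz=\zeta_1+\zeta_2$ with $\|\zeta_1\|\le2d$ and $\|\zeta_2\|\le\|\sigma\|$. The bounded function $\eta\triangleq Sz$ satisfies

$$\dot\eta=Q\eta+R\zeta_1+R\zeta_2-\gamma S\Phi\Phi^{\rm T}C^{\rm T}\sigma,\qquad\eta(0)=Sx(0).$$

Represent $\eta$ by (1) and substitute into $z=MCz+U\eta$. The terms containing $\zeta_1$ have a sum of norm at most $\kappa(2d,0)$. By Young's convolution inequality, the remaining terms have $L^2$ norm at most $\sqrt{c_0}\,\|\theta\|$, for a constant $c_0$ as in the statement.

Thus, $\max\{0,\|z\|-\kappa(2d,0)\}$ obeys the same $L^2$ bound. It is also Lipschitz, so it tends to zero. Both claims follow from $\|e\|\le\|z\|+\beta$ and $\kappa(2d,0)+\beta=E_N$. ∎

The ultimate bound approaches $2E^\star$ as $\nu\to0$, and the transient bound does not grow with the number of centers. No excitation is required.

## VI. Analytical Examples

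In this section, we evaluate the bounds for two plants that are not positive real. The kernel is universal in both cases.

### A. A Non-Minimum-Phase Plant

Let $F=\infty$, $\bar\xi=0$, $H=I_2$, and

$$A=\begin{bmatrix}-3&-4\\1&1\end{bmatrix},\qquad B=C^{\rm T}=\begin{bmatrix}1\\0\end{bmatrix}.$$

Both poles are at $-1$, and the zero is at $+1$. With $U=[0,1]^{\rm T}$, we have $Q=R=1$. Theorems 2 and 3 give

$$\mathcal E=\bar\delta\max_{\|v\|=1}\big(|v_1|+|v_2|\big)=\sqrt2\,\bar\delta.$$

This value is finite although no unknown-input observer exists and no bound on $f$ is known.

### B. Estimating the Velocity of a Rigid Body

Consider the translational dynamics of a body of unit mass in $\mathbb R^3$,

$$\dot r=v+\xi_1,\qquad\dot v=u+f(y)+\xi_2,\qquad y=r+\delta,$$

with $F<\infty$ and $Hx=v$. We claim that

$$\sqrt{2F\bar\delta}\le E^\star\le\sqrt{2(F+\bar\xi)\bar\delta}+4\sqrt{\bar\xi\bar\delta}+3\bar\xi. \tag{11}$$

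For the lower bound, apply Lemma 1(a) to the periodic motion along one axis with acceleration $\pm F$ and amplitude $\bar\delta$. Its maximal speed is $\sqrt{2F\bar\delta}$.

For the upper bound, consider an $s$-chain. Each of its pairs satisfies, with its own residual $\xi_1$,

$$2h\,v(0)=r(h)-r(-h)-\int_{-h}^{h}\Big(\operatorname{sgn}(t)(h-|t|)\dot v+\xi_1\Big)dt.$$

Hence, all points $Hx_{qj}(0)$ lie within $\bar\delta/h+(F+s)h/2+s$ of a vector that depends only on $(u_q,y_q)$ and $h$. The minimum of this bound over $h>0$ is $\sqrt{2(F+s)\bar\delta}+s$.

On $(-\infty,0]$, the difference $(r,v)=x_{jj}-x_{qj}$ satisfies $\|r\|\le2\bar\delta$, $\|\dot r-v\|\le2s$, and $\|\dot v\|\le2s$. Integrating over $[-h,0]$ gives $\|v(0)\|\le4\bar\delta/h+sh+2s$, whose minimum is $4\sqrt{s\bar\delta}+2s$. Adding the two bounds and letting $s\downarrow\bar\xi$ proves (11).

Thus, $\mathcal E\to\sqrt{2F\bar\delta}$ as $\bar\xi\downarrow0$, and Theorem 1 guarantees this accuracy when $\bar\xi=0$. If the force is instead an arbitrary signal bounded by $F$, the worst-case error of any causal differentiator after any given time is at least $2\sqrt{F\bar\delta}$ [8, Prop. 3.1]. The improvement by the factor $\sqrt2$ is possible because $f$ is a fixed function and the settling time may depend on the run.

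## VII. Conclusion

This paper showed that the ultimate bound $E^\star$ is attainable along all bounded trajectories of a plant with a matched uncertainty in a native space. For universal kernels, this bound is the exact minimax error whenever $\bar\xi>0$ or $A$ is hyperbolic. It was evaluated in closed form for strictly positive real plants and for a class of plants with unstable zeros.

Three questions remain open. The first is whether the lower bound holds when $\bar\xi=0$ and $A$ has imaginary eigenvalues. The second is the exact error under a known bound on the native norm. The third is whether an efficient finite-dimensional law can remove the factor of two in Theorem 4.

## References

[1] S. Niu, H. Wang, H. Moon, A. L'Afflitto, A. Kurdila, and D. Stilwell, "Vector-valued native space embedding for adaptive state observation," arXiv:2510.22374, 2025.

[2] P. Bobade, S. Majumdar, S. Pereira, A. J. Kurdila, and J. B. Ferris, "Adaptive estimation for nonlinear systems using reproducing kernel Hilbert spaces," arXiv:1707.01567, 2017.

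[3] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," *J. Mach. Learn. Res.*, vol. 23, 2022.

[4] V. O. Nikiforov, A. L. Fradkov, and B. R. Andrievsky, "Adaptive observer-based synchronization of nonlinear nonpassifiable systems," arXiv:math/0509650, 2005.

[5] S. Muntwiler, J. Köhler, and M. N. Zeilinger, "MHE under parametric uncertainty – Robust state estimation without informative data," arXiv:2312.14049, 2023.

[6] H. Taghavifar and B. Delgado Aguilar, "Adaptive observer of nonlinear one-sided Lipschitz systems using estimated state regressors with finite excitation," arXiv:2608.30977, 2026.

[7] O. Kjellqvist and A. Rantzer, "Minimax adaptive estimation for finite sets of linear systems," arXiv:2103.02479, 2021.

[8] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638, 2021.

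[9] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[10] E. M. Gold, "Language identification in the limit," *Information and Control*, vol. 10, 1967.

[11] J. Kleinberg and S. Mullainathan, "Language generation in the limit," in *Advances in Neural Information Processing Systems*, 2024.

[12] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[13] B. K. Sriperumbudur, K. Fukumizu, and G. R. G. Lanckriet, "Universality, characteristic kernels and RKHS embedding of measures," *J. Mach. Learn. Res.*, vol. 12, 2011.

[14] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[15] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, 1977.

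[16] B. B. Peterson and K. S. Narendra, "Bounded error adaptive control," *IEEE Trans. Autom. Control*, vol. 27, 1982.
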